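# A Short Pathwise Proof of the Limit Theorem for the Minimum $L_1$-norm Estimator under Hermite Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the limit theorem of Prakasa Rao (2025) for the minimum $L_1$-norm estimator of the drift of an Ornstein-Uhlenbeck type process with small Hermite noise. The proof uses only the continuity of the sample paths and yields almost sure convergence.

**Keywords and phrases:** Minimum $L_1$-norm estimation; Ornstein-Uhlenbeck type process; Hermite process; Small noise.

## 1 Introduction

We study the estimator obtained by fitting the curve $x_0e^{\theta t}$, in the $L_1$-norm, to the solution of
$$X_t=x_0+\theta\int_0^tX_s\,ds+\varepsilon Z_t,\qquad 0\le t\le 1,\tag{1.1}$$
as $\varepsilon\to0$. Kutoyants and Pilibossian (1994) treated this estimator when $Z$ is a Wiener process. Prakasa Rao (2005, 2024) considered fractional Brownian motion and general Gaussian noise. The main result of Prakasa Rao (2025), Theorem 5.1 there, concerns a Hermite process $Z$. It states that the estimation error divided by $\varepsilon$ converges in probability, and that the limit is distributed as the solution $\zeta$ of a linear $L_1$-fitting problem.

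The proof in Prakasa Rao (2024, 2025) has several stages. Consistency is derived from Gronwall's lemma and a maximal inequality. The parameter is then confined to a window of width $\varepsilon^\tau$, $\frac12<\tau<1$, on which a second order Taylor expansion controls the criterion. Two tail bounds reduce the problem to a fixed interval, where uniform convergence is applied. The argument also needs the uniqueness of $\zeta$. For this the Gaussian paper refers to the arguments of Theorem 2 of Kutoyants and Pilibossian (1994), and the Hermite paper states it without proof.

Our aim is to replace these stages by one inequality, (3.7) below, read on a fixed sample path. It is the definition of the estimator, written in terms of the difference quotient of the fitted curve, and it contains a free variable $u$. Putting $u=0$ bounds the rescaled error. Keeping $u$ arbitrary identifies its limit. No maximal inequality, preliminary consistency result, window, Taylor remainder or tail bound is needed. The uniqueness of $\zeta$ holds for every continuous path, and we prove it in a few lines.

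The tools are classical. Comparison with the true parameter is standard in minimum distance estimation (cf. (4.2) in Prakasa Rao (2025)), as is the identification of a limit through subsequences. Lemma 5.1 is a one-dimensional case of the uniqueness theorem for best $L_1$-approximation due to Jackson (1921) and Krein (cf. Pinkus (1986)), and its proof is the usual midpoint argument of that subject. What we contribute is the short route from these tools to the theorem.

## 2 Hermite Processes

Let $q\ge1$ be an integer and let $H\in(\frac12,1)$. The Hermite process with these parameters is the multiple Wiener integral
$$Z_t=c(q,H)\int_{R^q}\Big(\int_0^t\prod_{j=1}^q(s-y_j)_+^{-\frac12-\frac{1-H}{q}}\,ds\Big)dW_{y_1}\cdots dW_{y_q},$$
where $W$ is a two-sided Brownian motion and $c(q,H)>0$ normalizes $Z_1$ to have variance one. We have $Z_0=0$ and $E[Z_t^2]=t^{2H}$, and there is a version of $Z$ all of whose paths are continuous (cf. Tudor (2013)). We fix such a version.

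The following observation serves only to match our notation with that of Prakasa Rao (2025). The Wiener integral with respect to $Z$ extends the elementary integral of step functions linearly. For bounded measurable $f$ and $t\le1$, it satisfies
$$E\Big[\Big(\int_0^tf\,dZ\Big)^2\Big]=H(2H-1)\int_0^t\!\!\int_0^tf(r)f(s)|r-s|^{2H-2}\,dr\,ds\le\sup|f|^2$$
(cf. Maejima and Tudor (2007)). If $f$ is continuously differentiable, its Riemann-Stieltjes sums therefore converge in mean square to the Wiener integral. Summation by parts gives their pathwise limit, so that
$$\int_0^tf(s)\,dZ_s=f(t)Z_t-\int_0^tf'(s)Z_s\,ds\quad\text{a.s.}\tag{2.1}$$

## 3 Minimum $L_1$-norm Estimation

Write $\|f\|=\int_0^1|f_t|\,dt$ and $x_t(\theta)=x_0e^{\theta t}$. Let $X$ be the continuous solution of (1.1) for the true parameter $\theta_0\in\Theta\subset R$. A *minimum $L_1$-norm estimator* is a random variable $\hat\theta_\varepsilon$ with values in $\Theta$ such that
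$$\|X-x(\hat\theta_\varepsilon)\|\le\|X-x(\theta)\|\quad\text{for all }\theta\in\Theta.\tag{3.1}$$
As in Prakasa Rao (2025), we suppose that such a measurable selection is given. It need not be unique, and $\Theta$ need not be bounded.

We assume that $x_0\ne0$ and that $\theta_0$ is an interior point of $\Theta$. Both conditions are implicit in that paper. The first is used in the positivity of its function $g(\delta)$, and the second in its equation (5.10). See also the remarks in Section 5.

Put $Y=\varepsilon^{-1}(X-x(\theta_0))$. By (1.1), the function $V_t=\int_0^tY_s\,ds$ solves $V'=\theta_0V+Z$ with $V_0=0$. Hence
$$Y_t=Z_t+\theta_0\int_0^te^{\theta_0(t-s)}Z_s\,ds.\tag{3.2}$$
Thus $Y$ is continuous and does not depend on $\varepsilon$. By (2.1), it is the continuous version of the process $e^{\theta_0t}\int_0^te^{-\theta_0s}dZ_s$.

Next define
$$h_t=x_0te^{\theta_0t},\qquad k_t(v)=h_t\int_0^1e^{svt}\,ds,\qquad v\in R.$$
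Then $k(v)$ is the difference quotient of the fitted curve:
$$x(\theta_0+v)-x(\theta_0)=v\,k(v).\tag{3.3}$$
It is immediate that
$$k(v)\to h\ \text{ uniformly on }[0,1]\text{ as }v\to0.\tag{3.4}$$
We also have
$$\|k(v)\|\ge\frac{\|h\|}{1+|v|},\qquad v\in R.\tag{3.5}$$
Indeed, for $v\neq0$ the integral defining $k_t(v)$ is at least $(1-e^{-|v|})/|v|$, and $e^{-|v|}\le1/(1+|v|)$.

Let $u_\varepsilon=\varepsilon^{-1}(\hat\theta_\varepsilon-\theta_0)$. By (3.3), $X-x(\theta_0+\varepsilon u)=\varepsilon(Y-u\,k(\varepsilon u))$. The definition (3.1) therefore reads
$$\|Y-u_\varepsilon k(\varepsilon u_\varepsilon)\|\le\|Y-u\,k(\varepsilon u)\|\quad\text{whenever }\theta_0+\varepsilon u\in\Theta.\tag{3.7}$$

## 4 Consistency of the estimator

Let $M=2\|Y\|/\|h\|$. This random variable is finite on every path and does not depend on $\varepsilon$.

**Theorem 4.1:** On every sample path,
$$|u_\varepsilon|\le2M\quad\text{whenever }\varepsilon M\le\tfrac12.\tag{4.1}$$

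**Proof:** Take $u=0$ in (3.7). The triangle inequality gives $|u_\varepsilon|\,\|k(\varepsilon u_\varepsilon)\|\le2\|Y\|$. By (3.5), for every $\varepsilon>0$,
$$|u_\varepsilon|\le M(1+\varepsilon|u_\varepsilon|),\tag{4.2}$$
and (4.1) follows. ∎

**Remarks:** The probability bound in Theorem 4.1 of Prakasa Rao (2025) is not needed below, but it also follows from (4.2). If $\varepsilon|u_\varepsilon|>\delta>0$, then (4.2) gives $\varepsilon M>\delta/(1+\delta)$. Since $E|Z_t|\le1$ on $[0,1]$, equation (3.2) gives $E\|Y\|\le e^{|\theta_0|}$. Markov's inequality now yields
$$P(|\hat\theta_\varepsilon-\theta_0|>\delta)\le\frac{2e^{|\theta_0|}}{\|h\|}\Big(1+\frac1\delta\Big)\varepsilon,\qquad\varepsilon>0.$$
No moment of $\sup_t|Z_t|$ is involved.

## 5 Asymptotic distribution of the estimator

Let
$$J(u)=\|Y-uh\|=\int_0^1|Y_t-utx_0e^{\theta_0t}|\,dt,\qquad u\in R.\tag{5.1}$$

**Lemma 5.1:** On every sample path, $J$ has exactly one minimizer $\zeta$.

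**Proof:** A minimizer exists because $J$ is continuous and $J(u)\ge|u|\,\|h\|-\|Y\|$. Suppose that $a\ne b$ are both minimizers, and put $A=Y-ah$ and $B=Y-bh$. Then
$$\|A+B\|=2J\big(\tfrac{a+b}2\big)\ge\|A\|+\|B\|.$$
So the continuous nonnegative function $|A|+|B|-|A+B|$ has integral zero and vanishes identically. On $(0,1]$ it follows that
$$|A+B|=|A|+|B|\ge|A-B|=|b-a|\,|h|>0.$$
By continuity, $A+B$ has a constant sign $\sigma\in\{-1,1\}$ on $(0,1]$. The equality $\sigma A+\sigma B=|A|+|B|$ forces $|A|=\sigma A$ and $|B|=\sigma B$ there. Hence
$$0=J(a)-J(b)=\sigma(b-a)\int_0^1h_t\,dt\ne0,$$
a contradiction. ∎

**Theorem 5.1:** As $\varepsilon\to0$,
$$\varepsilon^{-1}(\hat\theta_\varepsilon-\theta_0)\to\zeta=\arg\min_{u\in R}\int_0^1|Y_t-utx_0e^{\theta_0t}|\,dt$$
almost surely, and hence in probability.

**Proof:** Fix a sample path. By (4.1), $u_\varepsilon$ stays bounded as $\varepsilon\to0$, so it suffices to show that $\zeta$ is its only limit point. Suppose that $u_\varepsilon\to a$ along a sequence $\varepsilon\to0$, and let $u\in R$. Since $\theta_0$ is an interior point of $\Theta$, inequality (3.7) holds for all small $\varepsilon$. Both $\varepsilon u_\varepsilon$ and $\varepsilon u$ tend to zero. By (3.4), we may pass to the limit in (3.7) along the sequence and obtain
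$$\|Y-ah\|\le\|Y-uh\|.$$
As $u$ is arbitrary, $a$ minimizes $J$, and $a=\zeta$ by Lemma 5.1. Finally, $\zeta=\lim_nu_{1/n}$ is measurable. ∎

**Remarks:** (i) If (3.1) is required only almost surely for each $\varepsilon$, the same proof gives almost sure convergence along every sequence $\varepsilon_n\to0$. Convergence in probability again follows.

(ii) If $x_0=0$, then neither the criterion in (3.1) nor $J$ depends on its argument, and $\zeta$ is not defined. At a boundary point the form of the limit changes. For $\Theta=[\theta_0,\theta_0+1]$, the proof above with $u\ge0$ gives the minimizer of the convex function $J$ on $[0,\infty)$, which is $\max(\zeta,0)$.

(iii) With $Y$ defined by (3.2), the proof of Theorem 5.1 uses no property of $Z$ other than continuity. It therefore applies unchanged to the Wiener process, to fractional Brownian motion with any Hurst index, and to every other noise with continuous paths.
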